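# The Price of Keeping a Confidential Message off the Cooperation Link of a Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless broadcast channel (BC) with two private messages and a one-sided link between the decoders is studied. If the message of the cooperating user is confidential, the link must not reveal it. Goldfeld, Kramer, Permuter and Cuff argued, by comparing two inner bounds on an example, that this costs rate beyond the ordinary price of secrecy. We determine the worst case of this cost for optimal codes.

If the message is hidden from the link but not from the other user's channel output, every BC retains $2/3$ of its capacity region. If it is already hidden from the other user's output and message, then accounting for the link retains $4/5$ of the region for semi-deterministic BCs, $2/3$ for BCs with conditionally independent outputs, and $1/2$ in general. These guarantees hold at every link rate. Families of channels with growing alphabets show that no constant can be increased, even if the restricted code has an unlimited link.

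Two capacity regions are also found. The first is for semi-deterministic BCs whose link must hide the message. The second is for a family of noisy BCs on which confidentiality multiplies the link rate needed for a fixed rate pair by an arbitrarily large factor, even with four input letters.

## I. Introduction

A receiver that helps its neighbor to decode may give away its own message in doing so. We ask how much rate is lost in preventing this. The setting is the broadcast channel (BC) of Goldfeld, Kramer, Permuter and Cuff [1], without a common message. Decoder 1 wants a confidential message $M_1$ and Decoder 2 wants a message $M_2$. A noiseless link of limited rate leads from Decoder 1 to Decoder 2.

Secrecy over BCs goes back to Wyner [2] and to Csiszár and Körner [3]. Without secrecy, the cooperative BC was solved for physically degraded (PD) channels in [4] and for semi-deterministic (SD) channels in [5], [6]. Recent capacity results appear in [7], [8]. Ekrem and Ulukus [9] combined cooperation with secrecy through compress-and-forward, and Gohari and Kramer [10] gave an outer bound for their model. The strong secrecy-capacity regions of the cooperative SD- and PD-BCs were found in [1].

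A main conclusion of [1] is that secrecy is paid for twice. The encoder must confuse Decoder 2, and the link may no longer describe $M_1$. To exhibit the second loss, [1, Section V] removes the secrecy constraint and compares the inner bounds of two protocols, one of which forwards information on $M_2$ only. They agree for PD and deterministic BCs and differ on a binary dirty-paper example. This leaves three questions:

1. Does the loss persist for optimal codes, and how large can it be?
2. Does it occur for SD-BCs?
3. How much of it remains once the ordinary price of secrecy has been paid?

We answer them by comparing four capacity regions. The region $\mathcal C_{\mathsf{NS}}$ has no secrecy constraint. In the other three, $M_1$ is hidden from an observer of $M_2$ who also sees the link ($\mathcal C_{\mathsf L}$), the second channel output ($\mathcal C_{\mathsf O}$), or both ($\mathcal C_{\mathsf S}$). The last is the region studied in [1]. Table I gives the largest $t$ for which each inclusion holds for all channels in a class and all link rates. Its first row follows from [1].

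**Table I. Worst-case fraction of the rates that survives the restriction on the link**

| Class of BCs | $t\,\mathcal C_{\mathsf{NS}}\subseteq\mathcal C_{\mathsf L}$ | $t\,\mathcal C_{\mathsf O}\subseteq\mathcal C_{\mathsf S}$ |
|---|---|---|
| PD or deterministic | $1$ | $1$ |
| SD | $2/3$ | $4/5$ |
| Conditionally independent outputs | $2/3$ | $2/3$ |
| All | $2/3$ | $1/2$ |

The inclusions concern the capacity regions themselves. This matters because Marton coding, on which the bounds of [1] rest, is now known to be suboptimal [11]. Our proofs turn an arbitrary code into a few codes that respect the restriction and then time-share among them. The matching converses use four explicit families of channels. In the family that gives $4/5$, the encoder chooses a parabola and a point on it. Decoder 1 sees that point, and Decoder 2 sees two random points of the parabola.

We also characterize $\mathcal C_{\mathsf L}$ for every SD-BC. Achievability comes from a theorem of Bracher and Wigner [12]. The converse shows that no code that keeps $M_1$ off the link does better than forwarding a part of $M_2$.

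Finally, we find $\mathcal C_{\mathsf S}$ at all link rates for a family of BCs that are neither SD nor PD. For each $N\ge2$ it contains a channel with four input letters on which the pair $(1,1)$ is achievable in $\mathcal C_{\mathsf O}$ with link rate $2$, but needs link rate exactly $N$ in $\mathcal C_{\mathsf S}$. The construction borrows from single-server private information retrieval [13], where a whole database is sent to deliver one entry. Related source coding problems are studied in [14].

Sections II and III fix notation and state a hashing lemma. Section IV defines the problem and states the worst-case results. Sections V and VI contain the two capacity theorems and the extremal channels. The general results are proved in Section VII, and Section VIII concludes. The examples are analyzed in the appendices.

## II. Notations and Preliminary Definitions

All alphabets are finite, logarithms are to base 2, and $[x]^+=\max\{x,0\}$. We write $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. The field with $q$ elements is $\mathbb F_q$. Subscripts of a probability mass function (PMF) are dropped when they are clear. Thus $P(B|A)$ is the conditional PMF of $B$ given $A$, evaluated at $(A,B)$.

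We write $Y$, $Z$, $T$ and $r$ for the quantities called $Y_1$, $Y_2$, $M_{12}$ and $R_{12}$ in [1]. A BC $P_{Y,Z|X}$ is

- SD if $Y$ is a function of $X$;
- deterministic if both outputs are functions of $X$;
- PD if $X-Y-Z$ is a Markov chain;
- conditionally independent (CI) if $P_{Y,Z|X}=P_{Y|X}P_{Z|X}$.

Every SD-BC is CI.

## III. A Hashing Lemma

The following is an entropy form of the collision argument used in privacy amplification [15] and in the aligned image set bounds of [16].

**Lemma 1 (Hashing).** *Let $S$ be independent of $(A,B)$. Let $\varphi_s$ be maps on the alphabet of $B$ with $\mathbb P\big(\varphi_S(b)=\varphi_S(b')\big)\le\kappa$ for all $b\ne b'$. Then*
$$H\big(\varphi_S(B)\big|A,S\big)\ge-\mathbb E\log\big(P(B|A)+\kappa\big).\tag{1}$$
*If $B$ takes at most $L$ values given each value of $A$, then also*
$$H\big(B\big|A,S,\varphi_S(B)\big)\le\log(1+\kappa L).\tag{2}$$

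The proof is in Section VII-A.

## IV. Cooperative Broadcast Channels with Four Secrecy Requirements

### A. Problem Definition

**Definition 1 (Code).** A code of blocklength $n$ has independent uniform messages $M_1\in\mathcal M_1$ and $M_2\in\mathcal M_2$, and a stochastic encoder that maps them to $X^n$. Decoder 1 forms an estimate $\hat M_1(Y^n)$ and a link message $T=g(Y^n)\in\mathcal T$. Decoder 2 forms $\hat M_2(T,Z^n)$.

**Definition 2 (Capacity Regions).** A triple $(r,R_1,R_2)\in\mathbb R_+^3$ is in $\mathcal C_{\mathsf{NS}}$ if there is a sequence of codes with $n\to\infty$, vanishing average error probability, $\frac1n\log|\mathcal M_j|\to R_j$ and $\limsup\frac1n\log|\mathcal T|\le r$. The other regions add one requirement each:
$$
\begin{aligned}
\mathcal C_{\mathsf L}\ \text{(link secrecy):}&\quad I(M_1;M_2,T)\to0,\\
\mathcal C_{\mathsf O}\ \text{(output secrecy):}&\quad I(M_1;M_2,Z^n)\to0,\\
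\mathcal C_{\mathsf S}\ \text{(full secrecy):}&\quad I(M_1;M_2,T,Z^n)\to0.
\end{aligned}
$$
For each region, $\mathcal C(r)$ is the set of pairs $(R_1,R_2)$ at link rate $r$, and $\mathcal C(\infty)$ is the closure of $\bigcup_r\mathcal C(r)$.

The regions are closed by a diagonal argument and convex by concatenation of codes. Membership is preserved when $r$ is increased or a message rate is decreased.

Output secrecy is what would be required if $T$ went to a sealed device at Decoder 2 that releases only $M_2$. It captures the ordinary price of secrecy. The gap between $\mathcal C_{\mathsf O}$ and $\mathcal C_{\mathsf S}$ is the additional price of restricting the link.

The next lemma is standard wiretap coding over blocks. Its proof is in Section VII-B.

**Lemma 2 (Outer Coding).** *Fix $n$, independent random variables $A$ and $B$, a kernel $P_{X^n|A,B}$, and $T=g(Y^n)$ with at most $2^{nr}$ values. Let $E$ be $T$, $Z^n$ or $(T,Z^n)$. Then*
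$$\frac1n\Big(\big[I(A;Y^n)-I(A;B,E)\big]^+,\ I(B;T,Z^n)\Big)$$
*lies in $\mathcal C_{\mathsf L}(r)$, $\mathcal C_{\mathsf O}(r)$ or $\mathcal C_{\mathsf S}(r)$, respectively.*

**Remark 1 (Secrecy Metrics).** Lemma 2 with $(A,B)=(M_1,M_2)$ shows that allowing a leakage of $o(n)$ changes none of the regions, as in [17]. By Fano's inequality, $I(M_1;M_2,T,Z^n)$ exceeds $I(M_1;T,Z^n)$ by $o(n)$. Hence $\mathcal C_{\mathsf S}$ is the strong secrecy-capacity region of [1] at common rate zero.

We use two results of [1] at common rate zero. For an SD-BC [1, Theorem 2], $\mathcal C_{\mathsf S}(r)$ is the closure of the union over $P_{W,V,X}$ of the pairs with
$$
\begin{aligned}
R_1&\le H(Y|W,V,Z),\\
R_2&\le I(W,V;Z)+r,\\
R_1+R_2&\le H(Y|W,V,Z)+I(V;Z|W)+I(W;Y).
\end{aligned}\tag{3}
$$
For a PD-BC [1, Theorem 3], it is the closure of the union over $P_{W,X}$ of the pairs with
$$
\begin{aligned}
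R_1&\le I(X;Y|W)-I(X;Z|W),\\
R_2&\le I(W;Z)+r,\\
R_1+R_2&\le I(X;Y)-I(X;Z|W).
\end{aligned}\tag{4}
$$

### B. Worst-Case Losses

**Theorem 1 (Loss Due to Link Secrecy).** *For every BC and every $r\ge0$,*
$$\tfrac23\,\mathcal C_{\mathsf{NS}}(r)\subseteq\mathcal C_{\mathsf L}(r).$$
*For every $t>2/3$ there are an SD-BC and a finite $r$ with $t\,\mathcal C_{\mathsf{NS}}(r)\not\subseteq\mathcal C_{\mathsf L}(\infty)$.*

The inclusion is proved in Section VII-C. Sharpness follows from Proposition 5.

**Theorem 2 (Additional Loss Under Full Secrecy).** *For every $r\ge0$ we have $t\,\mathcal C_{\mathsf O}(r)\subseteq\mathcal C_{\mathsf S}(r)$, where*

1. *$t=4/5$ if $Y$ or $Z$ is a function of $X$;*
2. *$t=2/3$ if the BC is CI;*
3. *$t=1/2$ for every BC.*

*For any larger $t$ there is, respectively, an SD-BC, a CI-BC or a BC such that $t\,\mathcal C_{\mathsf O}(r)\not\subseteq\mathcal C_{\mathsf S}(\infty)$ for some finite $r$.*

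The inclusions are proved in Section VII-D. Sharpness follows from Propositions 6 and 7 and Theorem 8.

It was observed in [1] that a clean channel to Decoder 1 does not enlarge the secrecy-capacity region of the Blackwell BC. For that channel, a clean output amounts to revealing $Z$ to Decoder 1. For general SD-BCs this can help, by up to 25 percent.

**Proposition 3 (Revealing $Z$ to Decoder 1).** *For an SD-BC, let $\mathcal C_{\mathsf S}^+$ be the full-secrecy region when Decoder 1 observes $(Y,Z)$. Then $\frac45\,\mathcal C_{\mathsf S}^+(r)\subseteq\mathcal C_{\mathsf S}(r)$ for all $r$. No larger constant is valid for all SD-BCs.*

See Section VII-E for the proof.

**Remark 2 (Channels Without Loss).** For PD and deterministic BCs, $\mathcal C_{\mathsf L}=\mathcal C_{\mathsf{NS}}$ by [1, Proposition 4] and Remark 1. We also have $\mathcal C_{\mathsf S}=\mathcal C_{\mathsf O}$. In the PD case, the converse for (4) in [1] uses secrecy only through $I(M_1;Z^n|M_2)=o(n)$. In the deterministic case, output secrecy gives $R_1\le H(Y|Z)$, and the other two bounds of [1, Corollary 7] are cut-set bounds.

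## V. Restricted Cooperation Without Output Secrecy

### A. Semi-Deterministic Broadcast Channels

**Theorem 4 (SD-BC Link-Secrecy Capacity).** *For an SD-BC, $\mathcal C_{\mathsf L}(r)$ is the closure of the union, over $P_{W,V,X}$ and $\rho\in[0,r]$, of the pairs with*
$$
\begin{aligned}
R_1&\le H(Y)-\rho,\\
R_2&\le I(W,V;Z)+\rho,\\
R_1+R_2&\le H(Y|W,V)+I(V;Z|W)+\min\{I(W;Y),\,I(W;Z)+\rho\}.
\end{aligned}\tag{5}
$$
*The converse holds even if only $I(M_1;T)=o(n)$ is required.*

The proof is in Section VII-F. Here $\rho$ is the link rate actually used. Deleting $-\rho$ from the first bound gives $\mathcal C_{\mathsf{NS}}(r)$ [6, Theorem 5]. The restriction therefore has one effect: each bit sent on the link is a bit of $Y$ that cannot carry $M_1$.

### B. Line Channel Example

Let $k=\log q$. The *line channel* has input $X=(U,B)\in\mathbb F_q^2$ and outputs
$$Y=U,\qquad Z=(S,\,B+SU),$$
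where $S$ is uniform on $\mathbb F_q$ and independent of $X$. Decoder 1 sees the slope of a line, and Decoder 2 sees a random point on it. As in the dirty-paper example of [1], the signal of User 1 interferes at Decoder 2. Here the encoder cannot cancel it because it does not know $S$.

**Proposition 5 (Line Channel).** *We have $(k,k)\in\mathcal C_{\mathsf{NS}}(k)$, while every pair in $\mathcal C_{\mathsf L}(\infty)$ satisfies $2R_1+R_2\le2k+1$.*

See Appendix A. The retained fraction is at most $(2k+1)/(3k)$, which tends to $2/3$. In particular, the optimality of restricted cooperation for deterministic BCs does not extend to SD-BCs.

**Remark 3 (The Restricted Inner Bound).** We do not use the region printed in [1, Section V] for the restricted protocol. Its bound on $R_1$ contains the term $[I(U_2;Y_2|U_0)-I(U_1;U_2|U_0)]^+$. With $U_0=U$, constant $U_1$ and $U_2=B$, that region admits $(k,k)$, which Proposition 5 rules out for $q\ge3$. The term appears to be a misprint, and [1, Appendix A] works without it.

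## VI. Effect of Restricted Cooperation on the Secrecy-Capacity Region

### A. Semi-Deterministic Example

Let $k=\log q$. The input of the *parabola channel* is $X=(U,B)$, where $U\in\mathbb F_q$ and $B$ is a polynomial over $\mathbb F_q$ of degree at most two. The outputs are
$$Y=\big(U,B(U)\big),\qquad Z=\big(S_1,S_2,B(S_1),B(S_2)\big),$$
where $S=(S_1,S_2)$ is uniform on $\mathbb F_q^2$ and independent of $X$.

**Proposition 6 (Parabola Channel).** *We have $(k,3k-2)\in\mathcal C_{\mathsf O}(2k)$, while every pair in $\mathcal C_{\mathsf S}(\infty)$ satisfies $2R_1+R_2\le4k+13$.*

See Appendix B. Decoder 2 needs a third point to find the parabola. Decoder 1 has one, but its abscissa is the secret. The retained fraction is at most $(4k+13)/(5k-2)$, which tends to $4/5$.

### B. Conditionally Independent Example

Let $k\ge4$ be a power of two. The *matrix channel* has input $X\in\mathbb F_2^{2k}$, whose first coordinate is called $U$. The outputs are
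$$Y=(U,S',S'X),\qquad Z=(S,SX),$$
where $S$ and $S'$ are uniform binary $k\times2k$ matrices, independent of each other and of $X$.

**Proposition 7 (Matrix Channel).** *We have $(1-1/k,\ k-\log k-2)\in\mathcal C_{\mathsf O}(\log|\mathcal Y|)$, while every pair in $\mathcal C_{\mathsf S}(\infty)$ satisfies*
$$2kR_1+R_2\le2k+4\log k+7.$$

See Appendix C. The retained fraction is at most $(2k+4\log k+7)/(3k-\log k-4)$, which tends to $2/3$. This channel is stochastically degraded, so physical degradedness cannot be weakened to stochastic degradedness in Remark 2.

### C. Correlated Noise Example

Fix integers $k\ge1$ and $N\ge2$. The *key channel* has input $X=(U,B)\in\mathbb F_2\times\mathbb F_2^k$. Its noise consists of $C,\Delta,D_1,\dots,D_N\in\mathbb F_2^k$ and $J\in\{1,\dots,N\}$, all uniform, mutually independent and independent of $X$. Define $K=(K_0,K_1)$ and $F$ by
$$K_U=B+C,\qquad K_{1-U}=K_U+\Delta,\qquad F=B+D_J.$$
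The outputs are
$$Y=(U,C,D_1,\dots,D_N),\qquad Z=(K,J,F).$$
The *list-free* key channel is obtained by deleting $D_1,\dots,D_N$, $J$ and $F$.

The output $Z$ is uniform and independent of $X$. Decoder 1 can convey $B$ by sending $(U,C)$, which is short but reveals $U$. It can also send the whole list $D_1,\dots,D_N$, which hides $U$ but is long. The next theorem shows that no code improves on time-sharing among these two options and an idle link.

**Theorem 8 (Key Channel Secrecy-Capacity).** *For the key channel, $\mathcal C_{\mathsf S}(r)$ is the set of nonnegative pairs with*
$$R_1\le1,\qquad R_2\le r,\qquad R_1+R_2\le k+1,\tag{6}$$
$$NR_2\le(N-1)(k+1)(1-R_1)+r.\tag{7}$$
*For the list-free channel, every pair in $\mathcal C_{\mathsf S}(\infty)$ satisfies $R_2\le(k+1)(1-R_1)$. For both channels and $r\ge k+1$,*
$$\mathcal C_{\mathsf O}(r)=\mathcal C_{\mathsf{NS}}(r)=\big\{(R_1,R_2)\in\mathbb R_+^2:\ R_1\le1,\ R_1+R_2\le k+1\big\}.$$

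See Appendix D. For $r\ge k+1$ the ordinary price of secrecy is zero, and the whole loss comes from the link. On the list-free channel, the retained fraction of $(1,k)$ is at most $(k+1)/(2k+1)$, which tends to $1/2$.

**Remark 4 (Unbounded Link Cost).** By (7), the least link rate that achieves $(1,k)$ with full secrecy is $Nk$. Rate $k+1$ suffices with output secrecy. For $k=1$ the input has four letters, and the link must carry $N$ bits per use when the entire observation of Decoder 1 has $N+2$.

## VII. Proofs

Whenever a sequence of codes is given, we pass to a subsequence along which the normalized information quantities that we use converge. Terms $o(n)$ come from Fano's inequality, the secrecy constraint and the convergence of the rates.

### A. Proof of Lemma 1

Let $Q_{a,s}$ be the PMF of $\varphi_s(B)$ given $A=a$. For each $(a,b)$,
$$\mathbb E\,Q_{a,S}\big(\varphi_S(b)\big)=\sum_{b'}P(b'|a)\,\mathbb P\big(\varphi_S(b')=\varphi_S(b)\big)\le P(b|a)+\kappa.$$
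The left side of (1) equals $-\mathbb E\log Q_{A,S}(\varphi_S(B))$, so Jensen's inequality over $S$ gives (1). The left side of (2) equals $H(B|A)-H(\varphi_S(B)|A,S)$. By (1) this is at most $\mathbb E\log(1+\kappa/P(B|A))$. Now use Jensen's inequality and $\mathbb E[1/P(B|A)]\le L$. ∎

### B. Proof of Lemma 2

Assume first that both rates are positive, and fix a small $\delta>0$. Use $\ell$ blocks of length $n$, with $g$ applied to each block.

**Codebooks.** Draw $2^{\ell(I(B;T,Z^n)-\delta)}$ words $B^\ell(m_2)$ i.i.d. from $P_B$. Independently, draw a codebook $\mathsf C_A$ of $2^{\ell(I(A;Y^n)-\delta)}$ words i.i.d. from $P_A$. Split it into bins of size $2^{\ell(I(A;B,E)+\delta)}$, indexed by $m_1$.

**Encoding and Decoding.** The encoder picks a uniform word from bin $M_1$ and applies $P_{X^n|A,B}$ blockwise to this word and $B^\ell(M_2)$. Averaged over the codebooks, the transmitted pair is i.i.d. according to $P_AP_B$. Each decoder thus faces a point-to-point problem at a rate below the relevant mutual information, and the expected error probability vanishes.

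**Security Analysis.** The message $M_2$ and its codebook affect the outputs only through the transmitted word $B^\ell$. The expected leakage is therefore
$$I(M_1;B^\ell,E^\ell|\mathsf C_A)\le\mathbb E\,D\big(P_{B^\ell,E^\ell|M_1=1,\mathsf C_A}\big\|P_{B,E}^\ell\big).$$
For an i.i.d. codebook of rate above the mutual information of a memoryless channel, the expected divergence of the output from the product PMF vanishes [18, Theorem 1 and (17)]. Applied to one bin and the channel $P_{B,E|A}$, this shows that the expected leakage vanishes.

Hence some sequence of codebooks has vanishing error and leakage. Let $\delta\to0$. If one of the rates is zero, the encoder draws the corresponding word i.i.d. by itself, and the argument for the other message is unchanged. ∎

### C. Proof of the Inclusion in Theorem 1

Take codes that achieve $(R_1,R_2)\in\mathcal C_{\mathsf{NS}}(r)$, and set
$$s=\lim\tfrac1nI(M_1;T|M_2),\qquad d=\lim\tfrac1nI(M_2;T).$$
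We claim that $\mathcal C_{\mathsf L}(r)$ contains the four pairs
$$(R_1-s,\,R_2),\quad(0,\,R_2+s),\quad(R_1+d,\,0),\quad\big(R_1,\,[R_2-s-d]^+\big).\tag{8}$$
Each comes from Lemma 2 with $E$ equal to the link message.

1. Take $(A,B)=(M_1,M_2)$ and use $I(M_1;M_2,T)=I(M_1;T|M_2)$.

2. Take $A$ constant and $B=(M_1,M_2)$. Then $I(B;T,Z^n)\ge I(M_2;T,Z^n)+I(M_1;T|M_2)$.

3. Take $A=(M_1,M_2)$, constant $B$ and an idle link. Then $I(A;Y^n)\ge I(M_2;T)+I(M_1;Y^n|M_2)$.

4. Fix one code, use it independently $\ell$ times, and hash the link messages, as follows.

Write $M=(M_1,M_2)$ and $L=\lfloor2^{\ell H(T|M)}\rfloor$. Apply (1) to a uniformly random map from $\mathcal T^\ell$ to a set of size $L$, for which $\kappa=1/L$. Some fixed map then gives a function $T'$ of $T^\ell$ with
$$H(T'|M^\ell)\ge\mathbb E\min\big\{-\log P(T^\ell|M^\ell),\,\log L\big\}-1=\ell H(T|M)-o(\ell),$$
by the law of large numbers. Since $H(T')\le\ell H(T|M)$, it follows that
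$$I(M^\ell;T')=o(\ell),\qquad H(T^\ell|T')\le\ell I(M;T)+o(\ell).$$
Consequently $I(M_1^\ell;M_2^\ell,T')=o(\ell)$, and
$$I(M_2^\ell;T',Z^{n\ell})\ge\ell\big[I(M_2;T,Z^n)-I(M;T)\big]-o(\ell).$$
Apply Lemma 2 at blocklength $n\ell$ to $M_1^\ell$, $M_2^\ell$ and $T'$. Let $\ell\to\infty$ and then $n\to\infty$. Since $\frac1nI(M;T)\to s+d$, this gives the fourth pair.

Suppose now that $\frac23(R_1,R_2)\notin\mathcal C_{\mathsf L}(r)$. By separation, there are $\lambda,\mu,c\ge0$ such that $\lambda x+\mu y\le c$ on $\mathcal C_{\mathsf L}(r)$ and $\lambda R_1+\mu R_2>3c/2$. The first and fourth pairs in (8) give
$$\lambda s>c/2,\qquad\mu(s+d)>c/2.$$
Adding the inequalities for the second and third pairs gives
$$\lambda d+\mu s<c/2.$$
Thus $\mu s<\lambda s$ and $\lambda d<\mu d$. These force both $\mu<\lambda$ and $\lambda<\mu$, a contradiction. ∎

### D. Proof of the Inclusions in Theorem 2

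Take codes that achieve $(R_1,R_2)\in\mathcal C_{\mathsf O}(r)$, and set
$$\beta=\lim\tfrac1nI(M_2;Z^n),\quad\gamma=\lim\tfrac1nI(M_2;T|Z^n),\quad\zeta=\lim\tfrac1nI(X^n;Z^n).$$
Then $\beta+\gamma=R_2$, $\gamma\le r$ and $\zeta\ge\beta$. Moreover,
$$
\begin{aligned}
I(X^n;Y^n|Z^n)&\ge I(X^n;T,\hat M_1|Z^n)\\
&\overset{(a)}\ge I(M_2;T|Z^n)+I(M_1;\hat M_1|M_2,Z^n)\\
&\overset{(b)}=n(\gamma+R_1)-o(n),
\end{aligned}\tag{9}
$$
where (a) uses the Markov chain $(M_1,M_2)-(X^n,Z^n)-Y^n$ and the chain rule, and (b) uses output secrecy and Fano's inequality.

Lemma 2 with $(A,B)=(M_1,M_2)$ and an idle link gives the triple
$$(0,R_1,\beta)\in\mathcal C_{\mathsf S}.\tag{10}$$
Next take $A$ constant and $B=X^n$. With link message $T$ we obtain $(r,0,\zeta+\gamma)$. With link message $(T,\hat M_1)$ we obtain $(r+R_1,0,\zeta+\gamma+R_1)$, by (9). Convexity gives
$$(r+x,\,0,\,\zeta+\gamma+x)\in\mathcal C_{\mathsf S},\qquad0\le x\le R_1.\tag{11}$$

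**General BCs.** Average (10) and (11) with $x=0$, and use $\zeta+\gamma\ge R_2$.

**CI-BCs.** Here $Y^n-X^n-Z^n$ is a Markov chain, so $I(X^n;Y^n)\ge I(X^n;Y^n|Z^n)$. Apply Lemma 2 with $A=X^n$, constant $B$ and an idle link. By (9),
$$\big(0,\,[R_1+\gamma-\zeta]^+,\,0\big)\in\mathcal C_{\mathsf S}.\tag{12}$$
If $\gamma-\zeta>R_1$, the confidential rate in (12) is at least $2R_1$. Give weight $1/3$ to (12) and weight $2/3$ to (11) with $x=0$.

Otherwise let $x=[\gamma-\zeta]^+$. Then $x\le\min\{R_1,r\}$ and $\zeta+\gamma+x\ge2\gamma$. Give weight $2/3$ to (10) and weight $1/3$ to (11).

In both cases the link rate is at most $r$, and the message rates are at least $\frac23(R_1,R_2)$.

**One Deterministic Output.** Let $\Gamma=\max_{P_X}I(X;Y|Z)$. Lemma 2 with $n=1$, constant $B$ and an idle link shows that $(0,\Gamma,0)\in\mathcal C_{\mathsf S}$. If $Y$ is a function of $X$, take $A=Y$. If $Z$ is a function of $X$, take $A=X$ with PMF $P_{X|Z=z}$, where $z$ maximizes $I(X;Y|Z=z)$.

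Memorylessness gives $I(X^n;Y^n|Z^n)\le n\Gamma$, so $R_1+\gamma\le\Gamma$ by (9). Together with (10) and (11), this shows that $\mathcal C_{\mathsf S}$ contains
$$(0,R_1,\beta),\qquad(0,R_1+\gamma,0),\qquad(r+R_1,\,0,\,R_1+R_2).\tag{13}$$
If $\gamma=0$, the first triple suffices. Otherwise put
$$\sigma=\frac{\gamma}{R_1+\gamma},\qquad t=\frac1{1+\sigma(1-\sigma)}\ge\frac45.$$
Give the triples in (13) the weights $t(1-\sigma)$, $t\sigma(1-\sigma)$ and $t\sigma$, which sum to one. The resulting message rates are
$$t(1-\sigma)R_1+t\sigma R_1=tR_1,\qquad t\beta+t\sigma(R_1+\gamma)=tR_2.$$
The link rate is $t\sigma(r+R_1)$, which is at most $r$ because $\gamma\le r$. ∎

### E. Proof of Proposition 3

The improved channel is PD. By (4), its region is described by
$$R_1\le H(Y|W,Z),\quad R_2\le I(W;Z)+r,\quad R_1+R_2\le H(Y|Z)+I(W;Z).$$
For such a pair, put $\beta=\min\{R_2,I(W;Z)\}$ and $\gamma=R_2-\beta$. Then $\gamma\le r$ and $R_1+\gamma\le H(Y|Z)$.

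Evaluate (3) with the auxiliary pairs $(\text{constant},W)$, $(\text{constant},\text{constant})$ and $(Y,X)$. These give the three triples in (13). For the third we use
$$R_1+R_2\le I(X;Z)+\min\{r+R_1,\,H(Y|Z)\}$$
and $I(X;Z)+H(Y|Z)=I(X;Z|Y)+H(Y)$. The weights from Section VII-D now prove the inclusion.

Remark 2, applied to the improved channel, gives $\mathcal C_{\mathsf O}\subseteq\mathcal C_{\mathsf S}^+$. Sharpness thus follows from Proposition 6. ∎

### F. Proof of Theorem 4

**Direct Part.** Let (5) hold. If $R_2\le\rho$, then $R_1+R_2\le H(Y)$. Send both messages to Decoder 1 and let it forward $M_2$.

For $R_2>\rho$ we use the following case of [12, Theorem 2]. Consider an SD-BC without a link, with messages of rates $R_Y$ and $R_Z$. Suppose that the receiver of $Z$ knows in advance a part of rate $\rho$ of the other message. The rates are achievable if, for some $P_{W,V,X}$,
$$
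\begin{aligned}
R_Y&\le H(Y),\qquad R_Z\le I(W,V;Z),\\
R_Y+R_Z&\le I(W;Y)+H(Y|W,V)+I(V;Z|W),\\
R_Y-\rho+R_Z&\le H(Y|W,V)+I(W,V;Z).
\end{aligned}
$$
The auxiliaries $V$ and $U$ of [12] are our $W$ and $(W,V)$, and the fifth bound stated there is redundant in this case.

Split a part of rate $\rho$ off $M_2$. Let Decoder 1 decode it together with $M_1$ and forward it. With $R_Y=R_1+\rho$ and $R_Z=R_2-\rho$, the conditions above are exactly (5).

In both cases $I(M_1;M_2,T)\le H(T|M_2)=o(n)$, and Remark 1 applies.

**Converse.** Assume only $I(M_1;T)=o(n)$. Put $\rho_n=H(T)/n$ and $W_i=(T,Y^{i-1},Z_{i+1}^n)$, the auxiliary used in [1]. First,
$$nR_1\le H(M_1|T)+o(n)\le H(Y^n|T)+o(n)\le\sum_iH(Y_i)-n\rho_n+o(n).$$
Second,
$$nR_2\le H(T)+I(M_2;Z^n|T)+o(n)\le n\rho_n+\sum_iI(W_i,M_2;Z_i)+o(n).$$
For the sum rate we use the telescoping identity [19]
$$H(Y^n|T)-H(Z^n|T)=\sum_i\big[H(Y_i|W_i)-H(Z_i|W_i)\big],\tag{14}$$
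which also holds with every term conditioned on $M_2$. We have
$$
\begin{aligned}
n(R_1+R_2)-o(n)&\le H(Y^n|M_2)+I(M_2;T,Z^n)\\
&\overset{(a)}=H(T,Z^n)+H(Y^n|M_2,T)-H(Z^n|M_2,T)\\
&\overset{(b)}=H(T,Z^n)+\sum_i\big[H(Y_i|W_i,M_2)-H(Z_i|W_i,M_2)\big],
\end{aligned}
$$
where (a) holds because $T$ is a function of $Y^n$, and (b) is the conditional form of (14). The first term obeys two bounds:
$$H(T,Z^n)\le n\rho_n+\sum_iH(Z_i),$$
$$H(T,Z^n)=H(Y^n)+H(Z^n|T)-H(Y^n|T)\le\sum_i\big[I(W_i;Y_i)+H(Z_i|W_i)\big].$$

Let $Q$ be an independent uniform time index, and set $W=(W_Q,Q)$, $V=M_2$ and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. Since $T$ and $Y^n$ are functions of $X^n$, the chain $(W,V)-X-(Y,Z)$ is Markov. The bounds above give (5) up to $o(1)$, with $\rho=\min\{\rho_n,r\}$. ∎

## VIII. Summary and Concluding Remarks

We measured the loss caused by keeping a confidential message off a one-sided cooperation link, for BCs with two private messages. The loss persists for optimal codes. By itself, the restriction costs up to one third of the rates, and SD-BCs already approach this value. On top of output secrecy it costs up to one fifth for SD-BCs, one third for CI-BCs and one half in general. When a larger link can make up for the loss, the required increase has no bound in terms of the input alphabet and the message rates.

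All constants were approached with growing alphabets, and their values for a fixed alphabet size remain open. We also have not shown that $4/5$ is sharp when the deterministic output is $Z$ rather than $Y$.

## Appendix A: Proof of Proposition 5

Send $M_1$ on $U$ and $M_2$ on $B$, and let Decoder 1 forward $U$. This achieves $(k,k)$ with link rate $k$.

For the converse, write $A=(W,V)$. Adding the first and third bounds in (5) cancels $\rho$ and gives
$$2R_1+R_2\le k+H(U|A)+I(A;Z).$$
Two distinct lines meet in at most one point, so (1) applies to $X$ with $\kappa=1/q$. Since $P(X|A)\le P(U|A)$,
$$H(B+SU|A,S)\ge H(U|A)-\mathbb E\log\Big(1+\frac1{qP(U|A)}\Big)\ge H(U|A)-1.$$
Thus $I(A;Z)\le k-H(U|A)+1$, and the claim follows. ∎

## Appendix B: Proof of Proposition 6

**Direct Part.** Apply Lemma 2 with $n=1$, independent uniform $A=U$ and $B$, and $T=Y$. We have $I(U;Y)=k$ and $I(U;B,Z)=0$. The values of $B$ at up to three distinct points are independent and uniform, so
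$$I(B;Y,Z)=k\,\mathbb E\big|\{U,S_1,S_2\}\big|\ge3k-3k/q\ge3k-2.$$

**Converse.** For a PMF $P_{V,X}$ define
$$\Phi=I(V;Z)+2H(Y|V,Z)-H(Y).$$
Add the first and third bounds in (3), use $I(W;Y)\le2k-H(Y|W)$, and condition on the value of $W$. This gives $2R_1+R_2\le2k+\sup\Phi$. It remains to prove $\Phi\le2k+13$.

Define a function $\Theta$ of $(V,X)$ by
$$
\Theta=\begin{cases}
1,&P(B|V)<q^{-2},\\
2,&P(B|V)\ge q^{-2}\ \text{ and }\ P(B|Y)\ge q^{-1},\\
3,&P(B|V)\ge q^{-2}\ \text{ and }\ P(B|Y)<q^{-1}.
\end{cases}
$$
Let $\pi_\theta=\mathbb P(\Theta=\theta)$, and ignore classes of probability zero. A subscript $\theta$ denotes conditioning on $\Theta=\theta$. Under this conditioning, $S$ is still uniform and independent of $(V,X)$.

Conditioning on $\Theta$ lowers each of $I(V;Z)$ and $H(Y|V,Z)$ by at most $\log3$, and does not raise $H(Y)$. Hence
$$\Phi\le\sum_\theta\pi_\theta\Phi_\theta+3\log3.\tag{15}$$
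Distinct polynomials of degree at most two agree in at most two points. Lemma 1 therefore applies to $\varphi_S(B)=(B(S_1),B(S_2))$ with $\kappa=4/q^2$.

*Class 1.* Here $P_1(b|v)\le q^{-2}/\mathbb P(\Theta=1|V=v)$. By (1) and Jensen's inequality,
$$I_1(V;Z)\le2k-H_1\big(\varphi_S(B)\big|V,S\big)\le\mathbb E_1\log\Big(4+\frac1{\mathbb P(\Theta=1|V)}\Big)\le\log\frac5{\pi_1}.$$
Also $2H_1(Y|V,Z)-H_1(Y)\le H_1(Y)\le2k$. Since $\pi_1\log(1/\pi_1)\le1$,
$$\pi_1\Phi_1\le\pi_1(2k+\log5)+1.\tag{16}$$

*Classes 2 and 3.* Given $V$, the polynomial $B$ takes at most $q^2$ values. By (2), $H_\theta(B|V,Z)\le\log5$, so $H_\theta(Y|V,Z)\le H_\theta(Y|B)+\log5$. Since $V-B-Z$ is a Markov chain,
$$\Phi_\theta\le\min\{2k,H_\theta(B)\}+2H_\theta(Y|B)-H_\theta(Y)+2\log5.\tag{17}$$

In class 2, $B$ takes at most $q$ values given $Y$, and $Y$ takes at most $q$ values given $B$. Choosing $H_2(B)$ in the minimum yields
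$$\Phi_2\le H_2(B|Y)+H_2(Y|B)+2\log5\le2k+2\log5.\tag{18}$$

In class 3 we use an entropy version of the double counting of Kővári, Sós and Turán [20]. Under $P_3$, let $B'$ be a conditionally independent copy of $B$ given $Y$. Then $I_3(Y;B,B')\le2I_3(Y;B)$, which gives the first inequality in
$$2H_3(Y|B)-H_3(Y)\le H_3(Y|B,B')\le1+k\,\mathbb P_3(B=B').$$
The second holds because $Y$ lies on the graphs of both $B$ and $B'$. In this class $P_3(b|y)\le q^{-1}/\mathbb P(\Theta=3|Y=y)$, so
$$\mathbb P_3(B=B')\le\sum_{y:P_3(y)>0}\frac{P_3(y)}{q\,\mathbb P(\Theta=3|Y=y)}\le\frac1{q\pi_3}.$$
Choosing $2k$ in the minimum in (17), and using $k\le q$, we get
$$\pi_3\Phi_3\le\pi_3(2k+1+2\log5)+1.\tag{19}$$

Inserting (16), (18) and (19) into (15) gives $\Phi\le2k+3+2\log5+3\log3<2k+13$. ∎

## Appendix C: Proof of Proposition 7

**Direct Part.** Let $X=(U,B,K)$ be uniform, where $B$ has $k-\log k-1$ bits and $K$ consists of $k+\log k$ bits of encoder randomness. Apply Lemma 2 with $n=1$, $A=U$ and $T=Y$.

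By a union bound over the nonzero combinations of rows, the columns of $S$ that multiply $K$ have rank $k$ except with probability at most $1/k$. When they do, $SX$ is uniform given $(U,B)$. Hence $I(U;B,Z)\le1/k$, while $I(U;Y)=1$.

Applying (2) to $(SX,S'X)$, with $\kappa=2^{-2k}$ and $L=2^{2k}$, gives $H(X|Y,Z)\le1$. Hence $I(B;Y,Z)\ge k-\log k-2$.

**A Single-Letter Inequality.** We show that whenever $S$ is independent of $(A,X)$,
$$I(A;Z)+kH(U|A,Z)\le k+2\log k+3.\tag{20}$$
Call $x$ *heavy* if $P(x|A)\ge k^22^{-k}$. For each value of $A$ there are at most $2^k/k^2$ heavy inputs. Let $p$ be the probability that $X$ is heavy. By (1) with $\kappa=2^{-k}$,
$$I(A;Z)\le\mathbb E\log\big(2^kP(X|A)+1\big)\le pk+\log(k^2+1).\tag{21}$$

Let $\chi$ be the indicator that some heavy $x\ne X$ has $Sx=SX$. Then $\mathbb P(\chi=1)\le k^{-2}$. The binary entropy at $\epsilon$ is at most $2\sqrt\epsilon$, so $H(\chi)\le2/k$.

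When $\chi=0$, the equation $Sx=SX$ has a heavy solution exactly when $X$ is heavy, and $X$ is then the only one. So on this event $(A,Z)$ determines whether $X$ is heavy and, if it is, determines $X$. Therefore
$$H(U|A,Z)\le2/k+k^{-2}+1-p.\tag{22}$$
Adding (21) to $k$ times (22) proves (20).

**Converse.** Consider codes with full secrecy and any link rate. The triples $(M_1,M_2,Y^n)$ and $(M_1,M_2,(U^n,Z^n))$ have the same PMF. Thus $H(M_1|U^n,Z^n)=o(n)$, and
$$nR_1\le H(M_1|M_2,T,Z^n)+o(n)\le H(U^n|M_2,T,Z^n)+o(n).$$
The same equality of PMFs gives $I(M_2;T)\le I(M_2;Y^n)\le n+I(M_2;Z^n)$. Hence
$$nR_2\le I(M_2;T)+I(M_2;Z^n|T)+o(n)\le n+2I(M_2,T;Z^n)+o(n).$$
With $A_i=(M_2,T,Z^{i-1})$, the chain rule now yields
$$n(2kR_1+R_2)\le n+2\sum_i\big[I(A_i;Z_i)+kH(U_i|A_i,Z_i)\big]+o(n).$$
The link message does not depend on the matrices seen by Decoder 2, so $S_i$ is independent of $(A_i,X_i)$. Applying (20) to each term completes the proof. ∎

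## Appendix D: Proof of Theorem 8

**Direct Part.** Three schemes of blocklength one have zero error and zero leakage.

1. Send $M_1$ on $U$ and leave the link idle. This gives the triple $(0,1,0)$.
2. Send $M_2$ on $(U,B)$ and forward $(U,C)$. This gives $(k+1,0,k+1)$.
3. Send $M_1$ on $U$ and $M_2$ on $B$, and forward $D=(D_1,\dots,D_N)$. This gives $(Nk,1,k)$. Secrecy holds because $K$ is independent of $(U,B,D,J)$, and $F$ is a function of $(B,D,J)$.

Let (6) and (7) hold, and put $w=1-R_1$. If $R_2\le w(k+1)$, use the second scheme for a fraction $R_2/(k+1)$ of the time and the first for the rest. The link rate is $R_2\le r$.

Otherwise use the second scheme for a fraction $w$, the third for a fraction $(R_2-w(k+1))/k$, and the first for the rest. By the sum bound in (6), the third scheme's fraction is at most $1-w$. The link rate is $NR_2-(N-1)(k+1)w$, which is at most $r$ by (7).

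Under output secrecy, one may send $M_1$ on $U$ and $M_2$ on $B$ while forwarding $(U,C)$. This gives $(k+1,1,k)$. Together with the first two schemes, it achieves the stated region $\mathcal C_{\mathsf O}(r)$ on both channels.

**Converse.** The bounds in (6) need no secrecy. They hold because $Y$ depends on $X$ only through $U$, the output $Z$ is independent of $X$, and $\log|\mathcal X|=k+1$. This settles $\mathcal C_{\mathsf O}(r)$ and $\mathcal C_{\mathsf{NS}}(r)$ for $r\ge k+1$.

For codes with full secrecy, define
$$\Lambda=H(U^n|M_2,T,K^n),\qquad G=I(M_2,K^n;T).$$
Since $H(M_1|U^n)=H(M_1|Y^n)=o(n)$, secrecy implies
$$nR_1\le H(M_1|M_2,T,K^n)+o(n)\le\Lambda+o(n).\tag{23}$$
Since $Z^n$ is independent of $M_2$,
$$nR_2\le I(M_2,Z^n;T)+o(n)=G+I(J^n,F^n;T|M_2,K^n)+o(n).\tag{24}$$
We bound the two terms in turn.

*Information about the keys reveals $U^n$.* View $K^n$ as $nk$ independent uniform pairs of bits, one for each time $i$ and each coordinate, in a fixed order. Consider a pair $\Pi$ that belongs to time $i$. Let $A$ consist of $M_2$, $T$ and all earlier pairs. Let $\xi$ and $\delta$ be the corresponding coordinates of $B_i+C_i$ and $\Delta_i$.

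The pair $\Pi$ is in one-to-one correspondence with $(\delta,\xi+\delta U_i)$. Decoder 1 does not observe $\Delta^n$, so $\delta$ is independent of $(A,U_i,\xi)$. With
$$\eta=\tfrac12\big[H(\xi|A)+H(\xi+U_i|A)\big]$$
we have $H(\Pi|A)=1+\eta$ and $H(U_i,\xi|A)\le2\eta$. It follows that
$$I(\Pi;A)=1-\eta,\qquad H(U_i|A,\Pi)\le H(U_i,\xi,\delta|A)-H(\Pi|A)\le\eta.$$
Thus $I(\Pi;A)\le1-H(U_i|M_2,T,K^n)$. Summing over the pairs gives $I(K^n;M_2,T)\le k(n-\Lambda)$. Also $I(M_2;T)\le I(M_2;U^n)\le n-\Lambda$. By (23),
$$G\le(k+1)(n-\Lambda)\le n(k+1)(1-R_1)+o(n).\tag{25}$$
On the list-free channel the second term of (24) is absent, so (25) proves the stated bound.

*Only one list entry in $N$ is useful.* Let $\Omega=(M_2,X^n,K^n)$. Given $\Omega$, the list entries $D_{i,j}$, for times $i$ and positions $j$, are independent. The pair $(J^n,F^n)$ is independent of $\Omega$, and $J^n$ is independent of $(\Omega,D^n,T)$. Hence
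$$
\begin{aligned}
I(J^n,F^n;T|M_2,K^n)&\le I(J^n,F^n;T|\Omega)\\
&=N^{-n}\sum_{j^n}I\big(D_{1,j_1},\dots,D_{n,j_n};T\big|\Omega\big)\\
&\overset{(a)}\le\tfrac1NI(D^n;T|\Omega)\\
&\overset{(b)}\le\tfrac1N\big(H(T)-G\big).
\end{aligned}\tag{26}
$$
For (a), group each $j^n$ with the sequences obtained by adding a constant to all its entries modulo $N$. The $N$ sequences in a group select disjoint, and thus conditionally independent, sets of entries. Their mutual informations with $T$ therefore sum to at most $I(D^n;T|\Omega)$. Step (b) uses $H(T|\Omega)\le H(T|M_2,K^n)$.

By (24) and (26), $nNR_2\le(N-1)G+nr+o(n)$. Inserting (25) proves (7). ∎
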